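\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\optq}{\mathrm{OPTQ}}
\newcommand{\eps}{\varepsilon_*}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
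\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax generalization rates for post-training quantization\\ and the optimal regularization of OPTQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantization algorithm OPTQ rounds $N$ weights using $m$ calibration samples, stored in a matrix $\mX$, and a regularization parameter $\lambda$. From an upper bound for bounded data, George and Saab derived the rule $\lambda\asymp\|\mX\|_{\F}^2/(m^{1/3}N^{2/3})$ for $m\geq N$. We determine how far the bound and the rule can be improved. We measure the excess test error over the best error-feedback scheme that knows the data distribution and moves the weights by a bounded amount on average. For this quantity we prove a lower bound that applies to every quantizer, and we show that suitably regularized OPTQ matches it up to constants over a polynomial range of sample sizes. If the coordinates of the data have bounded $p$-th moments, the minimax rate is $(N/m)^{(p-2)/(p+2)}$ for $2<p\leq 6$ and $(N/m)^{(2p-4)/(3p-2)}$ for $p\geq 6$. The rule of George and Saab attains this rate if and only if $p=4$. Thus no algorithm improves on its rate for data with four moments. For data of bounded norm, where the rule was derived, its exponent $1/3$ can be raised to $1/2$ and no further.
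\end{abstract}

\section{Introduction}

The cost of storing and running a large neural network depends heavily on the number of bits used for each weight. Post-training quantization lowers this cost by rounding the weights of a trained network to a grid. The most accurate methods consult a calibration dataset, so that the rounding errors of different weights can be made to cancel on typical inputs.

A standard method of this kind is OPTQ, also called GPTQ \citep{frantar}. It rounds one weight at a time and passes each rounding error on to the remaining weights. The coefficients it uses are computed from $\mX^\tp\mX+\lambda\mI$, where $\mX\in\R^{m\times N}$ holds the calibration data. A small $\lambda$ lets the algorithm exploit correlations that may be accidents of the sample, while a large $\lambda$ makes it ignore real ones.

Most of the theory treats the calibration data as fixed. \citet{quip} show that OPTQ is the best linear error-feedback scheme for a given Hessian, \citet{zhang} bound its calibration error, and \citet{saab} prove lower bounds on the calibration error of several quantized representations. For unseen data, \citet{discquant} analyze a different rounding algorithm under eigenvalue decay, and \citet{zhao} give a uniform bound over finite sets of quantized weights. The work closest to ours is that of \citet{george}, who bound the test error of OPTQ for data of bounded norm. By approximately minimizing their bound, they arrive at the recommendation
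\begin{equation}\label{eq:gs}
\lambda=\beta\,\frac{\|\mX\|_{\F}^2}{m^{1/3}N^{2/3}}\qquad(m\geq N),
\end{equation}
where $\beta$ is a constant. With this choice, sampling and regularization add a relative error of order $(N/m)^{1/3}$ to their bound, up to logarithms. These generalization results are all upper bounds. They leave open whether a different $\lambda$, or a different algorithm, makes better use of the sample.

We answer both questions. First, we construct distributions on which every quantizer, regardless of its running time, pays a definite price for having only $m$ samples. Second, we prove an upper bound for OPTQ that needs no boundedness assumption and matches this price without logarithmic factors. The resulting rate depends on the number $p$ of moments of the data and changes form at $p=6$. Third, for $p\leq6$ we determine the worst-case excess error of OPTQ as a function of its regularization. This shows that \eqref{eq:gs} is the optimal rule precisely when $p=4$.

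The proofs use several ideas from linear regression. The upper bound starts from the leave-one-out method \citep{forster,tzhang,mourtada}. In particular, \citet[Theorem 2.2]{vz} bound the excess risk of one ridge regression with bounded covariates by a sum of squared residuals weighted by leverage scores. OPTQ solves $N$ nested ridge regressions. Our new step is to bound their $N$ sums jointly, using the orthogonality of the residuals \citep{zhang,george}, which replaces the leverage by its square. The lower bound is a Bayesian argument in the style of Assouad's lemma. Rare inputs appear in the lower bounds of \citet{shamir} for linear predictors, and noise correlated with leverage appears in those of \citet{vz} for least squares. Our construction must in addition handle an algorithm that sees the weights and may return any point of the grid.

\subsection{Notation}

Vectors and matrices are written in bold. The $i$-th column of $\mA$ is $\mA_i$, the $i$-th coordinate of $\vx$ is $x_i$, and $\ve^{(i)}$ is the $i$-th standard basis vector. We write $\|\cdot\|$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms, and $\preceq$ for the Loewner order. For $\mA\succeq0$, we put $\langle\mU,\mV\rangle_{\mA}=\tr(\mU^\tp\mA\mV)$ and $\|\mU\|_{\mA}^2=\langle\mU,\mU\rangle_{\mA}$. A random sign is uniform on $\{-1,1\}$. The letters $c$ and $C$ denote positive constants that depend only on the parameters $p$ and $K$ introduced below and may change from line to line. The symbol $\asymp$ means equality up to such constants.

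\section{Setting}

Let $P$ be a distribution on $\R^N$ with a finite, nonzero second moment matrix $\mSig=\ev[\vx\vx^\tp]$, and put $\sigma^2=\tr(\mSig)/N$. The rows $\vx^{(1)},\dots,\vx^{(m)}$ of $\mX$ and the test point $\vx$ are independent samples from $P$. A \emph{quantizer} $Q$ is any measurable, possibly randomized, map that sends $\mX$ and a weight vector $\vw\in\R^N$ to a point $\vq\in\delta\Z^N$. As in \citet{george}, the grid is fixed and there is no clipping.

We take $\vw$ uniform on $[-\delta/2,\delta/2]^N$ and independent of the data. This is the average-case model of \citet{quip} and \citet[Appendix C]{george}. The test error of $Q$ is
\[
\err_P(Q)=\frac{12}{\delta^2}\,\ev\,|\vx^\tp\vw-\vx^\tp\vq|^2 ,
\]
where the expectation is over all the randomness. With this normalization, round-to-nearest has test error $\tr\mSig$.

\subsection{Error feedback and OPTQ}

Let $\cU$ be the set of lower triangular $N\times N$ matrices with unit diagonal. Each $\mU\in\cU$ defines an \emph{error-feedback scheme}. Starting from $\vw^{(1)}=\vw$, it rounds $w^{(i)}_i$ to the nearest $q_i\in\delta\Z$ and sets
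\[
\alpha_i=q_i-w^{(i)}_i,\qquad \vw^{(i+1)}=\vw^{(i)}+\alpha_i\mU_i .
\]
The output satisfies $\vq-\vw=\mU\bm{\alpha}$. Since $w_i^{(i)}$ is $w_i$ plus a function of $w_1,\dots,w_{i-1}$, the $\alpha_i$ are independent and uniform on $[-\delta/2,\delta/2]$. The same is true for an arbitrary fixed $\vw$ if the grid is shifted uniformly at random. The scheme therefore has test error
\[
E_P(\mU):=\tr(\mU^\tp\mSig\mU),
\]
and it satisfies $\ev\|\vq-\vw\|^2=\delta^2\|\mU\|_{\F}^2/12$. Round-to-nearest is the case $\mU=\mI$.

For $\mA\succ0$, let $\mV(\mA)$ be the minimizer of $\|\mU\|_{\mA}^2$ over $\cU$. OPTQ is the error-feedback scheme with matrix $\mV=\mV(\mX^\tp\mX+\lambda\mI)$; see \citet[Section 2.1]{george}. We write $\optq_\gamma$ for OPTQ with
\[
\lambda=\gamma\,\|\mX\|_{\F}^2/N,
\]
and we set $\mV=\mI$ if $\mX=0$. The default of \citet{frantar} is $\gamma=0.01$, and \eqref{eq:gs} is $\gamma=\beta(N/m)^{1/3}$. Note that $\err_P(\optq_\gamma)=\ev\,E_P(\mV)$, which is the quantity plotted in the experiments of \citet{george}.

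\subsection{Excess error}

Fix $\kappa\geq2$. We compare a quantizer with the best error-feedback scheme whose mean squared change to the weights is at most $\kappa$ times that of round-to-nearest:
\[
E_P^\kappa=\min\{E_P(\mU):\mU\in\cU,\ \|\mU\|_{\F}^2\leq\kappa N\},
\qquad
\exc_P(Q)=\frac{\err_P(Q)-E_P^\kappa}{\tr\mSig}.
\]
By Lagrange duality, an optimal $\mU$ also minimizes $\|\mU\|^2_{\mSig+\lambda'\mI}$ over $\cU$ for some $\lambda'\geq0$. So the benchmark is OPTQ with unlimited calibration data. The quantizer $Q$ itself is not required to use error feedback or to respect the constraint.

Fix $K\geq2$. We consider the classes of distributions
\[
\cP_p=\Big\{P:\max_i\|x_i\|_{L^p}\leq K\sigma\Big\}\quad(2<p\leq\infty),
\qquad
\cB=\big\{P:\|\vx\|^2\leq K^2\tr\mSig\text{ almost surely}\big\}.
\]
For finite $p$, the class $\cP_p$ allows occasional very large entries. The class $\cB$ allows a few coordinates to be large all the time, and it is the class for which \eqref{eq:gs} was derived. All of these classes contain $\cP_\infty$, and none restricts the dependence between coordinates.

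We attach two exponents $a$ and $s$ to each class.
\begin{center}
\begin{tabular}{lccc}
\toprule
Class & $a$ & $s$ & $as/(a+s)$\\
\midrule
$\cP_p$, $2<p\leq6$ & $1-2/p$ & $p/2-1$ & $(p-2)/(p+2)$\\
$\cP_p$, $6<p<\infty$ & $1-2/p$ & $2$ & $(2p-4)/(3p-2)$\\
$\cP_\infty$ & $1$ & $2$ & $2/3$\\
$\cB$ & $1$ & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
In every row $a\leq s\leq2$, and in the first row $1/s=1/a-1$. Define
\begin{equation}\label{eq:rate}
\eps=\left(\frac{\kappa^{1/a}N}{m}\right)^{as/(a+s)},
\qquad
\psi(\gamma)=\left(\frac{N}{m\,\gamma^{1/a}}\right)^{s}=\eps\left(\frac{\eps}{\kappa\gamma}\right)^{s/a}.
\end{equation}
From now on, $\cC$ denotes any one of the classes in the table, and we assume $m\geq N\geq100$.

\section{Main results}

Our first result does not refer to any particular algorithm.

\begin{theorem}\label{thm:lower}
Suppose $1/N\leq\eps\leq1$. For every quantizer $Q$ there is a distribution $P\in\cC$ such that
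\[
\exc_P(Q)\geq c\,\eps ,
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the hard distributions, each of a few coordinates has many faint copies. The rounding error of such a coordinate can be cancelled by spreading a large correction over its copies. On rare inputs the copies spike, and the correction then causes a large error. A further group of coordinates carries a label that predicts the signs of the spikes. A scheme that knows the distribution uses the label to offset part of this error, but the sample is too small to reveal what the labels mean. For $p\leq6$, most labels never appear in the sample. For $p>6$, the labels appear often but predict the signs only weakly.

We next turn to upper bounds. For a vector $\vx$, put
\[
\mM(\vx)=\vx\vx^\tp+\frac{\gamma\|\vx\|^2}{N}\,\mI,
\qquad\text{so that}\qquad
\mX^\tp\mX+\lambda\mI=\sum_{t=1}^m\mM(\vx^{(t)}).
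\]
Define the \emph{leverage} of the test point $\vx$ as the least $h\in[0,1]$ for which
\[
\mM(\vx)\preceq h\big(\mX^\tp\mX+\lambda\mI+\mM(\vx)\big).
\]
Finally, put $G=1+\max_i\|\mX_i\|^2/\lambda$, with $G=1$ if $\mX=0$.

\begin{theorem}\label{thm:oracle}
For every $\gamma>0$ and every $P$ with finite, nonzero second moment,
\[
\err_P(\optq_\gamma)\leq\min_{\mU\in\cU}\Big\{E_P(\mU)+\gamma\sigma^2\|\mU\|_{\F}^2\Big\}+36\,\ev\big[G\,h^2\,\|\vx\|^2\big].
\]
\end{theorem}

The first term is the population version of the objective of OPTQ, with leading constant one. The quantity $G\|\vx\|^2$ in the second term corresponds to the distribution-agnostic bound of \citet[Corollary 3.4]{george}. Here it is multiplied by the squared leverage, which is small for most test points. Since $h$ is at most of order $\|\vx\|^2/\lambda$, the second term involves the sixth power of $\|\vx\|$. This is the source of the transition at $p=6$.

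\begin{theorem}\label{thm:upper}
Let $N/m\leq\gamma\leq1$. If $\cC=\cP_p$ with $p<4$, assume also that $m\geq N^{2/(p-2)}$. Then every $P\in\cC$ satisfies
\[
\exc_P(\optq_\gamma)\leq\kappa\gamma+C\psi(\gamma).
\]
\end{theorem}

Theorems~\ref{thm:oracle} and~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. For the class $\cB$, the proof is essentially the classical multiplicative leave-one-out bound for ridge regression \citep{tzhang}. For the classes $\cP_p$ it rests on Theorem~\ref{thm:oracle}. Combining the upper and lower bounds gives the minimax rate, including its dependence on $\kappa$.

\begin{corollary}\label{cor:minimax}
Suppose $1/N\leq\eps\leq1$. If $\cC=\cP_p$ with $p<4$, assume also that $m\geq N^{2/(p-2)}$. Then
\[
\inf_Q\,\sup_{P\in\cC}\,\exc_P(Q)\asymp\eps ,
\]
and $\optq_\gamma$ with $\gamma=\eps/\kappa$ attains this rate.
\end{corollary}

\begin{proof}
For this $\gamma$, \eqref{eq:rate} gives $\kappa\gamma=\psi(\gamma)=\eps$ and $N/m=\gamma^{1/a}\eps^{1/s}\leq\gamma\leq1$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
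\end{proof}

For example, the minimax excess error on $\cP_4$ is of order $(\kappa^2N/m)^{1/3}$ whenever $\kappa^2N\leq m\leq\kappa^2N^4$. Theorem~\ref{thm:lower} also explains why the benchmark must be constrained. For any $m\geq 2^{1/a}N$ we may choose $\kappa$ so that $\eps=1$. Hence the worst-case excess over unconstrained error feedback stays bounded away from zero, however large the sample.

\section{Choosing \texorpdfstring{$\lambda$}{lambda}}

\subsection{Theory}

Corollary~\ref{cor:minimax} exhibits one optimal choice of $\gamma$. The next theorem gives the cost of other choices. It is proved in Appendix~\ref{app:curve}.

\begin{theorem}\label{thm:curve}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] There is $P\in\cP_\infty$ with $\exc_P(\optq_\gamma)\geq c\min\{1,\kappa\gamma\}$.
\item[(ii)] Let $2<p\leq6$, $m\geq16N$ and $\eps\geq1/N$. There is $P\in\cP_p$ with $\exc_P(\optq_\gamma)\geq c\min\{1,\psi(\gamma)\}$.
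\end{enumerate}
\end{theorem}

So for $p\leq6$ both terms in Theorem~\ref{thm:upper} are sharp. In particular, for $16N\leq m\leq\kappa^2N^4$,
\begin{equation}\label{eq:curve4}
\sup_{P\in\cP_4}\exc_P(\optq_\gamma)\asymp\kappa\gamma+\frac{N}{m\gamma^2}
\end{equation}
whenever the right side is at most one.

\begin{remark}
For fixed $\kappa$, the following choices of $\lambda$ are minimax optimal up to constants in the range of Corollary~\ref{cor:minimax}.
\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Assumption & $\lambda$ & Excess error\\
\midrule
Fourth moments ($\cP_4$) & $\|\mX\|_{\F}^2/(m^{1/3}N^{2/3})$ & $(N/m)^{1/3}$\\
Sixth moments ($\cP_6$) or bounded norm ($\cB$) & $\|\mX\|_{\F}^2/(m^{1/2}N^{1/2})$ & $(N/m)^{1/2}$\\
Bounded coordinates ($\cP_\infty$) & $\|\mX\|_{\F}^2/(m^{2/3}N^{1/3})$ & $(N/m)^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\subsection{Earlier recommendations}

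By Theorem~\ref{thm:curve}(i), a fixed value such as $\gamma=0.01$ has a worst-case excess error that does not tend to zero with $m$. For the rule \eqref{eq:gs} we obtain the following.

\begin{corollary}
Fix $\kappa$ and $\beta$, and let $m/N\to\infty$ within the range of Corollary~\ref{cor:minimax}. OPTQ with the rule \eqref{eq:gs} has worst-case excess error on $\cC$ within a constant factor of the minimax value if and only if $\cC=\cP_4$.
\end{corollary}

\begin{proof}
Here $\gamma=\beta(N/m)^{1/3}$ and $\eps\to0$. For $\cP_4$, apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. For $\cB$ and for $p>4$, the exponent of $N/m$ in $\eps$ exceeds $1/3$. Then $\kappa\gamma/\eps\to\infty$, and Theorem~\ref{thm:curve}(i) applies. For $p<4$ the exponent is less than $1/3$. Then $\psi(\gamma)/\eps\to\infty$ by \eqref{eq:rate}, and Theorem~\ref{thm:curve}(ii) applies.
\end{proof}

The optimality at $p=4$ does not follow from the original derivation of the rule. In our normalization, and ignoring logarithms, that derivation balances $\gamma$ against $\sqrt{N/(m\gamma)}$ on $\cB$. Theorem~\ref{thm:upper} shows that on $\cB$ the second term can be squared. On $\cP_4$ the true trade-off is \eqref{eq:curve4}, a different function whose minimizer has the same order as theirs. We also note that \citet{george} replace the radius of the data by a multiple of $\|\mX\|_{\F}/\sqrt m$ heuristically, whereas our bounds apply directly to the data-dependent $\lambda$.

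\section{Conclusion}

We have found the minimax cost of quantizing from a finite calibration sample under moment assumptions. OPTQ attains it once $\lambda$ is matched to the tails of the data, and the rule of George and Saab is the match for four moments. These are worst-case rates, and we have not optimized the constants. The upper bounds assume an order of the coordinates that does not depend on the sample. We leave open the rate when $\eps<1/N$, the rate for $p<4$ when $m<N^{2/(p-2)}$, and the sharpness of the term $\psi(\gamma)$ for $p>6$ and for $\cB$.

\begin{thebibliography}{99}

\bibitem[Chee et~al.(2023)]{quip}
J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa.
QuIP: 2-bit quantization of large language models with guarantees.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Chee et~al.(2025)]{discquant}
J.~Chee, A.~Backurs, R.~Heck, L.~Zhang, J.~Kulkarni, T.~Rothvoss, and S.~Gopi.
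DiscQuant: A quantization method for neural networks inspired by discrepancy theory.
arXiv:2501.06417, 2025.

\bibitem[Forster and Warmuth(2002)]{forster}
J.~Forster and M.~K. Warmuth.
Relative expected instantaneous loss bounds.
\emph{Journal of Computer and System Sciences}, 64, 2002.

\bibitem[Frantar et~al.(2023)]{frantar}
E.~Frantar, S.~Ashkboos, T.~Hoefler, and D.~Alistarh.
OPTQ: Accurate quantization for generative pre-trained transformers.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[George and Saab(2026)]{george}
E.~George and R.~Saab.
Generalization behavior of OPTQ and the role of regularization.
arXiv:2609.31560, 2026.

\bibitem[Mourtada and Rosasco(2022)]{mourtada}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem[Saab et~al.(2026)]{saab}
R.~Saab, H.~Zhang, and S.~Zhang.
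Lower bounds on layerwise calibration error in post-training neural-network weight quantization.
arXiv:2612.31837, 2026.

\bibitem[Shamir(2015)]{shamir}
O.~Shamir.
The sample complexity of learning linear predictors with the squared loss.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2020)]{vz}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy.
Suboptimality of constrained least squares and improvements via non-linear predictors.
arXiv:2009.09304, 2020.

\bibitem[von Bahr and Esseen(1965)]{vbe}
B.~von Bahr and C.-G. Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$.
\emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem[Zhang et~al.(2025)]{zhang}
H.~Zhang, S.~Zhang, I.~Colbert, and R.~Saab.
Provable post-training quantization: Theoretical analysis of OPTQ and Qronos.
arXiv:2508.04853, 2025.

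\bibitem[Zhang(2003)]{tzhang}
T.~Zhang.
Leave-one-out bounds for kernel methods.
\emph{Neural Computation}, 15, 2003.

\bibitem[Zhao et~al.(2026)]{zhao}
Y.~Zhao, X.~Cheng, H.~Liu, B.~He, X.~Zhang, H.~B.~H. Zhu, W.~Chen, L.~Zeng, and Z.~Sun.
Saliency-aware regularized quantization calibration for large language models.
arXiv:2605.05693, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first describe a family of distributions, which is used again in Appendix~\ref{app:curve}.

\paragraph{Parameters.}
Let $d$ be the power of two in $(N/200,N/100]$. Given $u\in[1/N,1]$, let $k$ be the smallest of $1,2,4,\dots$ that is at least $ud$. Then $k$ divides $d$, and
\begin{equation}\label{eq:k}
ud\leq k\leq uN .
\end{equation}
Choose $T\in\{k,d\}$ and numbers $\mu,\eta,\nu>0$, and put
\[
\theta=\sqrt{k/T},\qquad \rho=\frac{T^2}{4km}.
\]
Our choices will always satisfy
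\begin{equation}\label{eq:admissible}
\rho\leq1,\qquad \nu\leq\rho^a,\qquad \eta\leq1/8,\qquad k\mu^2\leq N/2 .
\end{equation}
Let $\vf^{(1)},\dots,\vf^{(T)}\in\{-1,1\}^d$ be distinct rows of a Hadamard matrix of order $d$.

\paragraph{The distributions.}
For $\mS\in\{-1,1\}^{T\times k}$, a sample from $P_{\mS}$ is generated as follows. Draw a label $\ell$ uniformly from $\{1,\dots,T\}$. Given $\ell$, draw independent $\xi_1,\dots,\xi_k\in\{-1,1\}$ with means $\theta S_{\ell1},\dots,\theta S_{\ell k}$. Independently of these and of each other, draw $\zeta\sim\mathrm{Bernoulli}(\rho)$ and random signs $g_1,\dots,g_k$. The coordinates of $\vx$ are, in order:
\begin{itemize}
\item $k$ \emph{source} coordinates, the $j$-th of which equals $\mu g_j$;
\item $k$ blocks of $d/k$ \emph{copy} coordinates, where every coordinate of block $j$ equals $\eta g_j+\sqrt{\nu/\rho}\,\zeta\xi_j$;
\item $d$ \emph{label} coordinates, which form the vector $\sqrt{\nu/\rho}\,\zeta\vf^{(\ell)}$;
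\item $N_0=N-k-2d$ \emph{filler} coordinates, which are further independent random signs.
\end{itemize}
Let $\mSig_{\mS}$ be the second moment matrix of $P_{\mS}$. Its trace does not depend on $\mS$:
\begin{equation}\label{eq:trace}
\tr\mSig_{\mS}=k\mu^2+d(\eta^2+2\nu)+N_0\in[0.97N,\,2N].
\end{equation}
The variable $\sqrt{\nu/\rho}\,\zeta$ has squared $L^p$ norm $\nu\rho^{-a}\leq1$, where we take $p=\infty$ for the class $\cB$. So every coordinate other than the sources has $L^p$ norm at most $9/8$. Since $K\geq2$, it follows that $P_{\mS}\in\cP_p$ if $\mu\leq1$. If $a=1$, then $\|\vx\|^2\leq2N$ almost surely, so $P_{\mS}\in\cB$ without this condition on $\mu$.

For $\vr\in\R^N$, let $z_j$ be the sum of its entries over block $j$, let $y_\ell$ be the inner product of its label part with $\vf^{(\ell)}$, and let $\vr_{\mathrm{fill}}$ be its filler part. Conditioning on the label gives
\begin{equation}\label{eq:form}
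\vr^\tp\mSig_{\mS}\vr=\sum_{j=1}^k\Big[(\mu r_j+\eta z_j)^2+\nu(1-\theta^2)z_j^2\Big]
+\frac{\nu}{T}\sum_{\ell=1}^T\Big(y_\ell+\theta\sum_{j=1}^kS_{\ell j}z_j\Big)^2+\|\vr_{\mathrm{fill}}\|^2 .
\end{equation}
Knowing $\mS$, one can make the sum over $\ell$ vanish. For $j\leq k$ and $z\in\R$, let $\vu^{(j)}(z)$ be the vector with entry $1$ at source $j$, entries $zk/d$ on block $j$, label part $-(\theta z/d)\sum_\ell S_{\ell j}\vf^{(\ell)}$, and zeros elsewhere. For this vector,
\begin{equation}\label{eq:u}
z_j=z,\qquad y_\ell=-\theta zS_{\ell j},\qquad
\|\vu^{(j)}(z)\|^2=1+\frac{kz^2}{d}+\frac{\theta^2Tz^2}{d}=1+\frac{2kz^2}{d}.
\end{equation}
Since the sources come first, $\vu^{(j)}(z)$ can serve as column $j$ of a matrix in $\cU$.

Now let the entries of $\mS$ be independent random signs, and draw $\mX$ from $P_{\mS}$. Let $\cF$ be the $\sigma$-algebra generated by the signs $g_j$, the fillers and $\zeta$ for all $m$ rows, together with $(\ell,\xi_1,\dots,\xi_k)$ for the rows with $\zeta=1$. Then $\mX$ is $\cF$-measurable. The next lemma says that the cancellation above cannot be carried out from the sample.

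\begin{lemma}\label{lem:posterior}
There are $\cF$-measurable $b_1,\dots,b_k\in[0,1]$ with $\ev\, b_j\leq1/2$ such that, for all $\vr\in\R^N$,
\[
\vr^\tp\,\ev[\mSig_{\mS}\mid\cF]\,\vr\geq\sum_{j=1}^k\Big[(\mu r_j+\eta z_j)^2+\nu(1-\theta^2b_j)z_j^2\Big]+\|\vr_{\mathrm{fill}}\|^2 .
\]
\end{lemma}

\begin{proof}
The likelihood factors over the entries of $\mS$, so these entries are independent given $\cF$. Put $\bar S_{\ell j}=\ev[S_{\ell j}\mid\cF]$ and $b_j=T^{-1}\sum_\ell\bar S_{\ell j}^2$. A second moment is at least a variance, so
\[
\ev\Big[\Big(y_\ell+\theta\sum_jS_{\ell j}z_j\Big)^2\Bigm|\cF\Big]\geq\theta^2\sum_j(1-\bar S_{\ell j}^2)z_j^2 .
\]
Substituting this into \eqref{eq:form} gives the inequality.

To bound $\ev\, b_j$, condition on the number $n$ of rows that have $\zeta=1$ and label $\ell$. Let $L_\pm$ be the probability mass functions of the $n$ corresponding values of $\xi_j$ when $S_{\ell j}=\pm1$. Then $\bar S_{\ell j}=(L_+-L_-)/(L_++L_-)$. Summing over the possible outcomes, we get
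\[
\ev[\bar S_{\ell j}^2\mid n]=\sum\frac{(L_+-L_-)^2}{2(L_++L_-)}\leq\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2-2(1-\theta^2)^{n/2}\leq2n\theta^2 .
\]
Since $\ev\, n=m\rho/T$, we conclude that $\ev\, b_j\leq2\theta^2m\rho/T=1/2$.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that \eqref{eq:admissible} holds and that
\begin{equation}\label{eq:nu}
\eta^2=\nu=\frac{4k^2\mu^2}{\kappa Nd}.
\end{equation}
Then for every quantizer $Q$ there is an $\mS$ with $\err_{P_{\mS}}(Q)-E_{P_{\mS}}^\kappa\geq k^2\mu^2/(16T)$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, put $\phi(t)=(1-t)/(2-t)$. Since $\nu=\eta^2$,
\begin{equation}\label{eq:scalar}
\min_{z\in\R}\big[(\mu r+\eta z)^2+\nu(1-t)z^2\big]=\mu^2r^2\phi(t),
\end{equation}
and the minimum is attained at $z=-\mu r/(\eta(2-t))$.

We first bound the error of $Q$ from below. The weights and the internal randomness of $Q$ are independent of $(\mS,\cF)$. Conditioning on them and on $\cF$ therefore fixes $\vr=\vq-\vw$ and leaves $\mS$ with its conditional law given $\cF$. Whatever grid point $Q$ returns, $|r_i|\geq|w_i|$ for all $i$, because $0$ is a nearest grid value to $w_i$. Lemma~\ref{lem:posterior}, \eqref{eq:scalar} and $\ev\, w_i^2=\delta^2/12$ now give
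\begin{equation}\label{eq:anyQ}
\ev_{\mS}\,\err_{P_{\mS}}(Q)\geq\mu^2\sum_{j=1}^k\ev\,\phi(\theta^2b_j)+N_0 .
\end{equation}

Next we bound the benchmark from above. Put $z=-\mu/(\eta(2-\theta^2))$, so that $z^2\leq\mu^2/\nu$. Let $\mU\in\cU$ have columns $\vu^{(j)}(z)$ for $j\leq k$ and $\ve^{(i)}$ for $i>k$. By \eqref{eq:u} and \eqref{eq:nu},
\[
\|\mU\|_{\F}^2\leq N+\frac{2k^2\mu^2}{\nu d}=N+\frac{\kappa N}{2}\leq\kappa N .
\]
Hence \eqref{eq:form} gives, for every $\mS$,
\begin{equation}\label{eq:bench}
E_{P_{\mS}}^\kappa\leq E_{P_{\mS}}(\mU)=k\mu^2\phi(\theta^2)+3\nu d+N_0 .
\end{equation}

For $b\in[0,1]$ we have
\[
\phi(\theta^2b)-\phi(\theta^2)=\frac{\theta^2(1-b)}{(2-\theta^2)(2-\theta^2b)}\geq\frac{\theta^2(1-b)}4 .
\]
Subtracting \eqref{eq:bench} from \eqref{eq:anyQ} and using $\ev\, b_j\leq1/2$, we obtain
\[
\ev_{\mS}\big[\err_{P_{\mS}}(Q)-E_{P_{\mS}}^\kappa\big]\geq\frac{k\mu^2\theta^2}{8}-3\nu d
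=k^2\mu^2\Big(\frac1{8T}-\frac{12}{\kappa N}\Big)\geq\frac{k^2\mu^2}{16T},
\]
where the last step uses $\kappa N\geq200T$. Some $\mS$ attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_0=10^{-9}$. Choose $u$, $T$ and $\mu$ from the table below, and define $\eta$ and $\nu$ by \eqref{eq:nu}. The table also lists $\omega:=u^2\mu^2/(c_0\kappa)\leq1$. Its last column follows from the identity $N/m=(\eps/\kappa)^{1/a}\eps^{1/s}$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Class & $u$ & $T$ & $\mu^2$ & $\omega$ & $\omega^{1/a}$\\
\midrule
$\cP_p$, $p\leq6$ & $\eps$ & $k$ & $c_0$ & $\eps^2/\kappa$ & $uN/m$\\
$\cP_p$, $p>6$ & $\sqrt{\eps}$ & $d$ & $c_0$ & $\eps/\kappa$ & $N/(um)$\\
$\cB$ & $\eps$ & $d$ & $c_0/\eps$ & $\eps/\kappa$ & $N/(um)$\\
\bottomrule
\end{tabular}
\end{center}
In each case $u\in[1/N,1]$. We have $\rho=k/(4m)$ in the first row and $\rho=d^2/(4km)$ in the others. By \eqref{eq:k} and $N/200<d\leq N/100$, all three rows satisfy
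\[
\frac{\omega^{1/a}}{160000}\leq\rho\leq\omega^{1/a}\leq1,
\qquad
\nu\leq\frac{800\,u^2\mu^2}{\kappa}=800\,c_0\,\omega\leq\frac{\omega}{160000}\leq\rho^a .
\]
Moreover $\eta=\sqrt\nu\leq1/8$ and $k\mu^2\leq c_0N$. Thus \eqref{eq:admissible} holds, and every $P_{\mS}$ belongs to $\cC$. Finally, $k\geq ud$ gives $k^2\mu^2/T\geq c_0\eps d$ in each row. By Lemma~\ref{lem:gap} and \eqref{eq:trace}, some $\mS$ has
\[
\exc_{P_{\mS}}(Q)\geq\frac{c_0\eps d}{32N}\geq\frac{c_0}{6400}\,\eps .\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:upper}}\label{app:upper}

We need two facts about the map $\mV(\cdot)$. The first is the orthogonality used by \citet{zhang} and \citet[Lemma B.1]{george}. The second is a matrix form of the usual stability estimate for least squares.

\begin{lemma}\label{lem:orth}
If $\lambda>0$ and $\mV=\mV(\mX^\tp\mX+\lambda\mI)$, then $\|\mX\mV\|_{\op}^2\leq\lambda G$ and $\|\mV\|_{\op}^2\leq G$.
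\end{lemma}

\begin{proof}
Put $\mA=\mX^\tp\mX+\lambda\mI$. Optimality of $\mV_i$ means that $\mA\mV_i$ vanishes in all coordinates after the $i$-th. So $\mV_j^\tp\mA\mV_i=0$ for $j>i$, and $\mV^\tp\mA\mV$ is diagonal. Comparing $\mV_i$ with $\ve^{(i)}$ shows that its $i$-th diagonal entry is at most $A_{ii}\leq\lambda G$. Hence $\mV^\tp\mX^\tp\mX\mV+\lambda\mV^\tp\mV\preceq\lambda G\,\mI$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\mA\succ0$ and $0\preceq\mM\preceq h\mA$ with $h<1$. Then
\[
\|\mV(\mA-\mM)-\mV(\mA)\|_{\mM}\leq\frac{h}{1-h}\,\|\mV(\mA)\|_{\mM}.
\]
\end{lemma}

\begin{proof}
Put $\mB=\mA-\mM\succ0$ and $\mD=\mV(\mB)-\mV(\mA)$. Since $\mD$ is strictly lower triangular, optimality gives $\langle\mV(\mA),\mD\rangle_{\mA}=\langle\mV(\mB),\mD\rangle_{\mB}=0$. Therefore
\[
\|\mD\|_{\mB}^2=-\langle\mV(\mA),\mD\rangle_{\mB}=\langle\mV(\mA),\mD\rangle_{\mM}\leq\|\mV(\mA)\|_{\mM}\|\mD\|_{\mM}.
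\]
The claim follows because $\mM\preceq\frac{h}{1-h}\mB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $\vx^{(m+1)}=\vx$, and let $\bar\mX$ be the matrix of all $m+1$ samples. Let $\bar\lambda$, $\bar G$ and $\bar\mV$ be the values of $\lambda$, $G$ and $\mV$ for the calibration matrix $\bar\mX$. Let $\lambda_t$, $G_t$ and $\mV^{(t)}$ be their values when row $t$ is deleted, and let $h_t$ be the leverage of $\vx^{(t)}$ with respect to the other rows. Each tuple $(\mV^{(t)},G_t,h_t,\vx^{(t)})$ has the law of $(\mV,G,h,\vx)$. Write $\mM_t=\mM(\vx^{(t)})$ and $\mA=\sum_{t=1}^{m+1}\mM_t$.

We claim that for every sample and every $\mU\in\cU$,
\begin{equation}\label{eq:loo}
\sum_{t=1}^{m+1}\|{\mV^{(t)}}^\tp\vx^{(t)}\|^2\leq\|\mU\|_{\mA}^2+36\sum_{t=1}^{m+1}G_th_t^2\|\vx^{(t)}\|^2 .
\end{equation}
The theorem follows on taking expectations and dividing by $m+1$, because $\ev\,\mM_t=\mSig+\gamma\sigma^2\mI$.

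The claim is trivial if $\bar\mX=0$, so assume $\mA\succ0$. Let $J=\{t:h_t\leq1/6\}$. For $t\notin J$, Lemma~\ref{lem:orth} gives
\begin{equation}\label{eq:bad}
\|{\mV^{(t)}}^\tp\vx^{(t)}\|^2\leq G_t\|\vx^{(t)}\|^2\leq36\,G_th_t^2\|\vx^{(t)}\|^2 .
\end{equation}
By our conventions this also holds when $\lambda_t=0$.

For $t\in J$, we use Lemma~\ref{lem:stab} and $\vx^{(t)}{\vx^{(t)}}^\tp\preceq\mM_t$ to get
\[
\|{\mV^{(t)}}^\tp\vx^{(t)}\|\leq\|\bar\mV^\tp\vx^{(t)}\|+\frac{h_t}{1-h_t}\|\bar\mV\|_{\mM_t}.
\]
We square this, using $\|\bar\mV^\tp\vx^{(t)}\|\leq\|\bar\mV\|_{\mM_t}$ and $(1-h_t)^{-2}-1\leq3h_t\leq1/2$:
\begin{align*}
\|{\mV^{(t)}}^\tp\vx^{(t)}\|^2&\leq\|\bar\mV^\tp\vx^{(t)}\|^2+3h_t\|\bar\mV\|_{\mM_t}^2\\
&\leq(1+3h_t)\|\bar\mV^\tp\vx^{(t)}\|^2+\frac{\gamma\|\vx^{(t)}\|^2}{2N}\|\bar\mV\|_{\F}^2 .
\end{align*}
Since $\|\bar\mV\|_{\mA}^2=\|\bar\mX\bar\mV\|_{\F}^2+\bar\lambda\|\bar\mV\|_{\F}^2$, summing over $J$ yields
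\begin{equation}\label{eq:good}
\sum_{t\in J}\|{\mV^{(t)}}^\tp\vx^{(t)}\|^2\leq\|\bar\mV\|_{\mA}^2-\frac{\bar\lambda}{2}\|\bar\mV\|_{\F}^2+3\sum_{t\in J}h_t\|\bar\mV^\tp\vx^{(t)}\|^2 .
\end{equation}

We now bound the last sum for all columns of $\bar\mV$ at once. Let $\mH$ be the diagonal matrix with entries $h_t$ for $t\in J$ and $0$ otherwise. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:orth},
\begin{align*}
\sum_{t\in J}h_t\|\bar\mV^\tp\vx^{(t)}\|^2=\tr\big(\bar\mV^\tp(\mH\bar\mX)^\tp(\bar\mX\bar\mV)\big)
&\leq\|\bar\mV\|_{\F}\,\|\mH\bar\mX\|_{\F}\,\|\bar\mX\bar\mV\|_{\op}\\
&\leq\big(\bar\lambda^{1/2}\|\bar\mV\|_{\F}\big)\big(\bar G^{1/2}\|\mH\bar\mX\|_{\F}\big).
\end{align*}
Since $3yz-y^2/2\leq9z^2/2$ and $\|\bar\mV\|_{\mA}\leq\|\mU\|_{\mA}$, the right side of \eqref{eq:good} is at most
\[
\|\mU\|_{\mA}^2+\frac92\sum_{t\in J}\bar G\,h_t^2\|\vx^{(t)}\|^2 .
\]
For $t\in J$ we have $\mA\preceq\frac65(\mA-\mM_t)$ and $\bar\lambda\geq\lambda_t>0$. Hence $\bar G=\max_iA_{ii}/\bar\lambda\leq\frac65G_t$. Together with \eqref{eq:bad}, this proves \eqref{eq:loo}.
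\end{proof}

For the next proof we use the following inequality.

\begin{theorem}[\citealp{vbe}]\label{thm:vbe}
If $Y_1,\dots,Y_n$ are independent with mean zero and $1\leq r\leq2$, then $\ev|\sum_tY_t|^r\leq2\sum_t\ev|Y_t|^r$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We keep the notation of the previous proof. By scale invariance, assume $\sigma=1$. Let $\Phi$ denote the minimum in Theorem~\ref{thm:oracle}. Then $\Phi\leq E_P^\kappa+\kappa\gamma N$, so it suffices to show that
\begin{equation}\label{eq:goal}
\err_P(\optq_\gamma)\leq\Phi+CN\psi(\gamma).
\end{equation}

\emph{Step 1: the size of $\lambda$.}
Put $Z=\|\vx\|^2/N$. Then $\ev Z=1$ and $\|Z\|_{L^{p/2}}\leq K^2$, where $p=\infty$ for $\cB$. So there is a constant $z_0$ with $\ev\min\{Z,z_0\}\geq1/2$. By Hoeffding's inequality for these truncated variables, the event $\Omega=\{\|\mX\|_{\F}^2\geq mN/4\}$ has $\prob(\Omega^c)\leq e^{-cm}$. We always have $G\leq2N/\gamma$, and $\vx$ is independent of $\mX$. Using $m\geq N$ and $a\leq s\leq2$, we get
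\begin{equation}\label{eq:off}
\ev[GZ\,\mathbf 1_{\Omega^c}]\leq\frac{2Ne^{-cm}}{\gamma}\leq\frac{C}{\gamma m^2}\leq C\psi(\gamma).
\end{equation}
Put $\Lambda=8N/(\gamma m)$ and $W=\max_i\|\mX_i\|^2/m$. On $\Omega$ we have $\lambda\geq\gamma m/4$ and $W\geq1/4$. Also $\mM(\vx)\preceq2NZ\,\mI\preceq\Lambda Z(\mX^\tp\mX+\lambda\mI)$ there. Hence
\begin{equation}\label{eq:on}
h\leq\frac{\Lambda Z}{1+\Lambda Z}\quad\text{and}\quad G\leq\frac{8W}{\gamma}\qquad\text{on }\Omega .
\end{equation}

\emph{Step 2: the class $\cB$.}
On $\Omega$, Lemma~\ref{lem:stab} and \eqref{eq:on} give
\[
\|\mV^\tp\vx\|\leq(1-h)^{-1}\|\bar\mV\|_{\mM_{m+1}}\leq(1+\Lambda K^2)\|\bar\mV\|_{\mM_{m+1}} .
\]
By exchangeability, $\ev\|\bar\mV\|_{\mM_{m+1}}^2=\ev\|\bar\mV\|_{\mA}^2/(m+1)\leq\Phi$. Off $\Omega$ we use $\|\mV^\tp\vx\|^2\leq NGZ$ and \eqref{eq:off}. Thus
\[
\err_P(\optq_\gamma)\leq(1+\Lambda K^2)^2\Phi+CN\psi(\gamma).
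\]
Taking $\mU=\mI$ shows $\Phi\leq2N$, and for this class $\Lambda=8\psi(\gamma)\leq8$. This proves \eqref{eq:goal} for $\cB$.

\emph{Step 3: reduction for $\cP_p$.}
By Theorem~\ref{thm:oracle}, \eqref{eq:off} and \eqref{eq:on}, it remains to prove
\begin{equation}\label{eq:need}
\ev[Wh^2Z\,\mathbf 1_\Omega]\leq C\gamma\,\psi(\gamma).
\end{equation}
Put $\bar W=\max_i\|\bar\mX_i\|^2/m\geq W$ and $r=\min\{p/2,2\}$. Our assumptions on $m$ give $N\leq m^{r-1}$. Each $x_i^2-\ev\, x_i^2$ has $L^r$ norm at most $2K^2$. We apply Theorem~\ref{thm:vbe} to each column and bound the largest deviation by the $\ell^r$ norm of all $N$ deviations. This gives
\[
\ev\,\bar W\leq\frac{(m+1)K^2+2K^2\,(2N(m+1))^{1/r}}{m}\leq C .
\]

\emph{Step 4: $p\leq6$.}
On $\Omega$ we have $h^2\leq h^s\leq(\Lambda Z)^s$. The variables $W$ and $Z$ are independent, and $1+s=p/2=s/a$. Therefore
\[
\ev[Wh^2Z\,\mathbf 1_\Omega]\leq\Lambda^s\,\ev W\,\ev Z^{p/2}\leq C\Big(\frac{N}{\gamma m}\Big)^s=C\gamma\,\psi(\gamma).
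\]

\emph{Step 5: $p>6$.}
If $\bar\mX\neq0$, then $\sum_th_t\leq\sum_t\tr(\mA^{-1}\mM_t)=N$, and otherwise all $h_t$ vanish. Since $\bar W$ is symmetric in the $m+1$ samples,
\[
\ev[Wh]\leq\ev[\bar Wh]\leq\frac{N\,\ev\,\bar W}{m+1}\leq\frac{CN}{m}.
\]
If $p=\infty$, then $h^2Z\leq K^4\Lambda h$ on $\Omega$, and \eqref{eq:need} follows. If $p<\infty$, put $z=\gamma^{-2/(p-2)}$. Considering the cases $Z\leq z$ and $Z>z$ separately, we have on $\Omega$
\[
h^2Z\leq\Lambda z^2h+\Lambda^2z^{3-p/2}Z^{p/2}=\Lambda z^2\Big(h+\frac{8N}{m}Z^{p/2}\Big).
\]
Multiply by $W$ and take expectations. Since $z/\gamma=\gamma^{-1/a}$, we obtain
\[
\ev[Wh^2Z\,\mathbf 1_\Omega]\leq C\Lambda z^2\frac Nm\leq C\gamma\Big(\frac{Nz}{m\gamma}\Big)^2=C\gamma\,\psi(\gamma).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

\begin{proof}[Proof of (i)]
Put $t=\min\{\gamma,1/\kappa\}/8$. Let $\vx$ consist of $\lfloor N/4\rfloor$ consecutive pairs $(\sqrt{\kappa t}\,g_j,\sqrt t\,g_j)$ followed by filler coordinates, where the $g_j$ and the fillers are independent random signs. All coordinates are bounded by one and $N/2\leq\tr\mSig\leq N$, so $P\in\cP_\infty$. For every sample, $\lambda\geq\gamma m/2\geq4tm$.

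Let $(i,i+1)$ be one of the pairs. Comparing $\mV_i$ with $\ve^{(i)}$ gives $\lambda(\|\mV_i\|^2-1)\leq\|\mX_i\|^2=m\kappa t$. Hence $|V_{i+1,i}|\leq\sqrt\kappa/2$, and
\[
\mV_i^\tp\mSig\mV_i\geq t\,(\sqrt\kappa+V_{i+1,i})^2\geq\kappa t/4 .
\]
If $i'$ is not the first index of a pair, then $x_{i'}$ is centered and independent of all later coordinates. So $\mV_{i'}^\tp\mSig\mV_{i'}\geq\Sigma_{i'i'}$.

Let $\mU$ have column $\ve^{(i)}-\sqrt\kappa\,\ve^{(i+1)}$ at the first index $i$ of each pair, and let it agree with $\mI$ elsewhere. These columns contribute zero to $E_P(\mU)$, each other column $i'$ contributes $\Sigma_{i'i'}$, and $\|\mU\|_{\F}^2\leq N+\kappa N/4\leq\kappa N$. Therefore
\[
\exc_P(\optq_\gamma)\geq\frac{\lfloor N/4\rfloor\,\kappa t}{4N}\geq c\min\{1,\kappa\gamma\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\psi=\psi(\gamma)$, and let $c_1\in(0,1)$ be a constant to be chosen below. If $\gamma>2^{-14}$, the claim follows from (i). If $c_1\psi<\eps$, then \eqref{eq:rate} and $s\geq a$ give $\kappa\gamma\geq c_1\eps\geq c_1^2\psi$, and the claim again follows from (i). We may therefore assume that $\gamma\leq2^{-14}$ and that $u:=\min\{1,c_1\psi\}\geq1/N$.

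Use the family of Appendix~\ref{app:lower}, with random $\mS$ and the parameters
\[
T=k,\qquad \mu=1,\qquad \nu=\rho^a,\qquad \eta^2=256\,\gamma k/d .
\]
Then $\theta=1$, $\rho=k/(4m)$, and \eqref{eq:admissible} holds. So every $P_{\mS}$ lies in $\cP_p$.

Fix $j\leq k$, and let $z_j$ be the sum of the entries of $\mV_j$ over block $j$. We show that $|z_j|$ is usually large. Since $\theta=1$, we have $\xi_j=S_{\ell j}$ in every row, and so $\mX\vu^{(j)}(-1/\eta)=0$. Comparing $\mV_j$ with this vector and using \eqref{eq:u} and $\|\mV_j\|\geq1$, we get
\begin{equation}\label{eq:fit}
\|\mX\mV_j\|^2\leq\frac{2k\lambda}{\eta^2d}=\frac{\lambda}{128\gamma}.
\end{equation}

Let $\vg\in\R^m$ list the values of $g_j$ in the $m$ rows. Let $\mathcal L\subseteq\R^m$ be spanned by the corresponding vectors for $g_{j'}$ with $j'\neq j$, those for $\zeta\xi_1,\dots,\zeta\xi_k$, and the label and filler columns of $\mX$. Then
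\[
\mX\mV_j\in(1+\eta z_j)\,\vg+\mathcal L .
\]
The space $\mathcal L$ is independent of $\vg$ and has dimension at most $N$. The projection of $\vg$ onto $\mathcal L$ therefore has expected squared norm at most $N\leq m/16$. Also $\ev\lambda\leq2\gamma m$ by \eqref{eq:trace}. By two applications of Markov's inequality, the event
\[
\Omega_j=\{\operatorname{dist}(\vg,\mathcal L)^2\geq m/2\ \text{ and }\ \lambda\leq16\gamma m\}
\]
has probability at least $3/4$. On $\Omega_j$, \eqref{eq:fit} gives $(1+\eta z_j)^2\,m/2\leq m/8$, and hence $z_j^2\geq1/(4\eta^2)$.

The vector $\mV_j$ is $\cF$-measurable, so Lemma~\ref{lem:posterior} yields
\[
\ev\big[\mV_j^\tp\mSig_{\mS}\mV_j\big]\geq\frac{\nu}{4\eta^2}\,\ev\big[(1-b_j)\mathbf 1_{\Omega_j}\big]\geq\frac{\nu}{4\eta^2}\Big(\frac12-\frac14\Big)=\frac{\nu d}{2^{12}\gamma k}.
\]
Each filler column of $\mV$ contributes at least one to $E_{P_{\mS}}(\mV)$. On the other hand, \eqref{eq:trace} gives $E_{P_{\mS}}^\kappa\leq\tr\mSig_{\mS}\leq2k+2\nu d+N_0$. Since $\gamma\leq2^{-14}$ and $k\leq uN$,
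\[
\ev_{\mS}\big[\err_{P_{\mS}}(\optq_\gamma)-E_{P_{\mS}}^\kappa\big]\geq\frac{\nu d}{2^{12}\gamma}-2\nu d-2k\geq\frac{\nu d}{2^{13}\gamma}-2uN .
\]

Finally, $\nu=\rho^a\geq(uN/m)^a/800$ and $(N/m)^a/\gamma=\psi^{a/s}=\psi^{1-a}\geq(u/c_1)^{1-a}$. Thus, for an absolute constant $c_2>0$,
\[
\frac{\nu d}{2^{13}\gamma}\geq c_2\,c_1^{a-1}\,uN .
\]
Since $a<1$, we can choose $c_1$ so that $c_2c_1^{a-1}\geq3$. By \eqref{eq:trace}, some $\mS$ then satisfies $\exc_{P_{\mS}}(\optq_\gamma)\geq u/2\geq c\min\{1,\psi\}$.
\end{proof}

\end{document}
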